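# Padded Empirical Gittins: Distribution-Free M/G/1 Scheduling for Mean Slowdown

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Suppose we must schedule an M/G/1 queue at load $\rho<1$ without seeing job sizes, and all we know about their distribution is $n$ i.i.d. samples. Ramakrishna, Harlev, and Scully [7] proposed running the Gittins policy of the empirical distribution. The following guarantees on mean response time are known.

(a) For finite-support distributions, empirical Gittins is near-optimal once $n$ is large relative to the inverse of the smallest atom's probability [7].
(b) For Lipschitz densities bounded away from zero on a bounded interval, a shifted variant is asymptotically optimal [3].
(c) For more general distributions, empirical Gittins satisfies an explicit high-probability bound that implies convergence to the optimum [8].

In each case, the number of samples required depends on the unknown distribution, so the scheduler cannot tell whether it has enough. This leads to our question: *is there a number of samples that suffices for every job size distribution?*

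### 1.1 Our Work: Padded Empirical Gittins

The answer depends on the objective. Write $T$ for a job's response time and $S$ for its size. The objectives $\mathbb E[T/S^\alpha]$ with $0\le\alpha\le1$ run from mean response time to *mean slowdown*. We show that the answer is yes at $\alpha=1$. For policies given by rank functions, it is no at every $\alpha<1$ in this range.

We allow each job to carry one of $m$ visible labels, such as a user ID or a bucketed size estimate. The setting of [7] is $m=1$. Our policy, *padded empirical Gittins*, adds one small term each to the numerator and denominator of the empirical Gittins ratio. It needs neither the arrival rate nor any bound on job sizes.

For **every** distribution with finite mean, with high probability, its mean slowdown satisfies

$$\sqrt{\mathbb E[T/S]}\;\le\;\sqrt{\text{optimal mean slowdown}}+\tilde O\Big(\frac1{1-\rho}\sqrt{\frac mn}\Big)$$

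at all loads simultaneously (Theorem 2.7). This holds once $n$ exceeds $m$ by a logarithmic factor. The optimum is over policies that know the distribution but not individual sizes, and the hidden factors do not depend on the distribution. In particular,

$$n=\tilde O\Big(\frac{m}{(1-\rho)^2\varepsilon^2}\Big)$$

samples give a $(1+\varepsilon)$-approximation, with no assumption on atoms, density, support, or variance.

We also prove two lower bounds (Theorem 3.1). Both concern learners that output a rank function, and both hold for loads near $1$, small $\varepsilon$, and small constant failure probability.

- For mean slowdown, the sample size above is optimal in $m$, $\rho$, and $\varepsilon$, up to logarithms.
- For $0\le\alpha<1$, which includes mean response time, no finite sample size works for all distributions. So some dependence on the distribution in (a)–(c) is unavoidable.

### 1.2 Related Work: Robustness of Gittins

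The closest works are [3, 7, 8], all of which study mean response time. The analyses in [3, 7] use a theorem of Scully [9] that requires the learned rank to be within a constant factor of the true rank at every age. Our policy need not have this property. Robustness to multiplicative errors in the tail is studied in [8], and in [6] for a batch of jobs. Kamble and Walrand [5] study truncation of heavy tails. For a known distribution, Gittins minimizes mean slowdown [10]; see [4] for known sizes.

Our queueing tools come from earlier work. We write holding cost as an integral of relevant work, which is the WINE identity [9, 10], also extended in [8]. We use the principle, familiar from conservation laws [1], that a priority rule is optimal for a suitable holding cost. The new ingredients are the padding and a distribution-free bound on the effect of sampling error. The key point is that the error is small at exactly those ages where jobs wait a long time.

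## 2. RESULTS FOR ARBITRARY JOB SIZE DISTRIBUTIONS

Jobs arrive in a Poisson process of rate $\lambda$. Each has a label $X\in\{1,\dots,m\}$, seen on arrival, and a size $S>0$, hidden until completion. The pairs $(X,S)$ are i.i.d. We assume only that $\rho=\lambda\mathbb E[S]<1$, and we write $\theta=1-\rho$. Preemption is free, and the server may be shared.

Queueing expectations are taken in steady state. Let $Z=T/S$. Let $Z_{\rm opt}$ be the infimum of $\mathbb E[Z]$ over all nonclairvoyant policies, including those that know the distribution.

A job's *state* is its label and its age (attained service). A *SOAP policy* [11] assigns each state a rank and serves a job of least rank. We break ties first-come-first-served (FCFS). Define

$$G_i(a)=\mathbb P[X=i,\,S>a],\qquad H_i(a)=\mathbb E[S^{-1};\,X=i,\,S>a].$$

The Gittins rank for mean slowdown [10] is

$$r_i(a)=\inf_{b>a}\frac{\int_a^bG_i(t)\,dt}{H_i(a)-H_i(b)},\tag{2.1}$$

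where a zero denominator gives $\infty$.

Let $G_i^n$ and $H_i^n$ be the same functions for the empirical distribution of $n$ samples of $(X,S)$. Given $\delta\in(0,1)$, **padded empirical Gittins** is the SOAP policy whose rank $\hat r_i$ is (2.1) applied to

$$\hat G_i(a)=G_i^n(a)+\kappa,\qquad \hat H_i(a)=H_i^n(a)+\frac\kappa a,\qquad\text{where }\kappa=\frac8n\log\frac{9n}\delta.\tag{2.2}$$

We write $Z_{\rm pad}$ for its mean slowdown given the samples.

Some correction to empirical Gittins is needed. Take $\rho=1/2$, and let sizes be $1$ with probability $n^{-2}$ and $B$ otherwise. Typically every sample equals $B$, so the unpadded policy is FCFS. Its mean slowdown diverges as $B\to\infty$, whereas processor sharing achieves $2$.

The padded rank has a simple shape. It starts at $0$. Between consecutive samples it is continuous, possibly increasing at first and then decreasing. It is right-continuous, jumps upward at each sample, and equals $a^2$ beyond the last sample. Letting $b\downarrow a$ shows that for $\kappa\le1$,

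$$\hat r_i(a)\le 2a^2/\kappa.\tag{2.3}$$

We use two standard facts about relevant work. Let $A$ be a set of states whose ages, for each label, form countably many maximal intervals of positive length, called *blocks*. For a state $(i,a)$, let $b$ be the right end of its block, or $b=a$ if $(i,a)\notin A$. A job in this state has *$A$-work* $\min(S,b)-a$. Let $W_A$ be the total $A$-work in the system, and set

$$v_i^A(a)=\int_a^bG_i,\qquad R_A=\lambda\sum_iv_i^A(0),\qquad M_A=\sum_i\int_0^\infty v_i^A(a)\,da.$$

**Theorem 2.1** (see [10, 11])**.**

*(i) Every policy has $\mathbb E[W_A]\ge\lambda M_A/(1-R_A)$. Equality holds if there are finitely many blocks, each job's $A$-work is bounded, the policy gives priority to $A$, and jobs outside $A$ enter it one at a time.*

*(ii) Under a SOAP policy with rank $r$, consider a job of size $x$ whose rank never exceeds $u$. If $A=\{r<u\}$ and $A'\supseteq\{r\le u\}$, its mean response time is at most $(\mathbb E[W_{A'}]+x)/(1-R_A)$.*

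*Proof.* We recall the arguments to show that they need no regularity of $S$.

For (i), first take finitely many bounded blocks. We may assume $\mathbb E[W_A]<\infty$. The process $W_A^2$ falls at rate at most $2W_A$. It jumps by $2W_AJ+J^2$ when a job arrives in or enters a block with $A$-work $J$. The terms $J^2$ sum to $2M_A$ per job on average. Rate conservation and PASTA give
$$2\mathbb E[W_A]\ge2R_A\mathbb E[W_A]+2\lambda M_A.$$
Monotone convergence extends the resulting bound to general $A$. Under the equality conditions, $W_A$ has finite mean, falls at rate $1$ when positive, and is zero just before every jump not caused by an arrival. So nothing is lost.

For (ii), the job leaves by the end of a busy period started by $W_{A'}+x$ in which each later arrival brings only its initial $A$-work. □

The equality conditions hold for the padded policy and every set $\{\hat r<u\}$. Indeed, a job enters such a set only while its rank is continuously decreasing, and it is then served alone.

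The analysis has three steps:

- (Section 2.1) We evaluate the padded policy exactly under a surrogate holding cost.
- (Section 2.2) We bound the gap between the surrogate and true costs.
- (Section 2.3) We integrate this gap against the time jobs spend waiting.

### 2.1 Gittins with a Surrogate Holding Cost

Fix a label and drop its subscript. For a *level* $y>0$, consider minimizing
$$H(b)+y\int_a^bG\qquad\text{over }b\in[a,\infty].$$
The objective is lower semicontinuous, so it has a smallest minimizer $b_y(a)$. Let $v_y(a)=\int_a^{b_y(a)}G$. Define $\hat b_y$ and $\hat v_y$ in the same way from $(\hat G,\hat H)$.

**Lemma 2.2.** *The age $b_y(a)$ is the first age at or after $a$ outside $A_y=\{r<1/y\}$. The quantity $v_y(a)$ is nonincreasing in $y$, and*

$$\int_0^yv_z(a)\,dz=H(b_y(a))+y\,v_y(a),\qquad\int_0^\infty v_z(a)\,dz=H(a).\tag{2.4}$$

*The same statements hold with hats.*

*Proof.* By (2.1), $b_y(a)>a$ exactly when $a\in A_y$. Also, $b_y(t)=b_y(a)$ for $a\le t\le b_y(a)$. This proves the first claim.

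The minimum value is concave in $y$, with supergradient $v_y(a)$. It tends to $0$ as $y\to0$ and, by right-continuity of $H$, to $H(a)$ as $y\to\infty$. The remaining claims follow. □

Now combine the learned stopping ages with the true tail:
$$\tilde v_y(a)=\int_a^{\hat b_y(a)}G,\qquad\tilde H(a)=\int_0^\infty\tilde v_y(a)\,dy.$$
The function $\tilde H$ is our surrogate for $H$. For $b\ge a$ we have $\tilde v_z(a)\le\int_a^bG+\tilde v_z(b)$, so

$$\int_0^y\tilde v_z(a)\,dz\le\tilde H(b)+y\int_a^bG.\tag{2.5}$$

Returning to all labels, let $M(y),R(y)$ denote $M_A,R_A$ for $A=\{r<1/y\}$. Let $\tilde M(y),\tilde R(y)$ denote them for $A=\{\hat r<1/y\}$. Put $\beta=1/(1-R)$ and $\tilde\beta=1/(1-\tilde R)$. All six functions are nonincreasing, and $\beta,\tilde\beta\le1/\theta$.

Finally, let $\nu_i$ be the measure recording the ages at which jobs wait under the padded policy:
$$\nu_i[0,x)=\mathbb E[T\mid X=i,S=x]-x.$$

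**Lemma 2.3.** *We have $\int_0^\infty M=1$ and $Z_{\rm pad}=1+\sum_i\int H_i\,d\nu_i$. Moreover,*

$$Z_{\rm opt}\ge Z_*:=1+\int_0^\infty M(\beta-1)\,dy,\qquad \tilde Z:=1+\sum_i\int\tilde H_i\,d\nu_i=1+\int_0^\infty\tilde M(\tilde\beta-1)\,dy.$$

*Proof.* By (2.4), $\int M=\sum_i\int H_i=\mathbb E[S\cdot S^{-1}]=1$. The formula for $Z_{\rm pad}$ follows from Fubini's theorem.

By Little's law, $\lambda\mathbb E[Z]$ is the mean of the sum of $1/S$ over jobs present. Under a nonclairvoyant policy, a job in state $(i,a)$ has conditional mean of $1/S$ equal to $H_i(a)/G_i(a)$. Its conditional mean $A_y$-work is $v_{i,y}(a)/G_i(a)$. So (2.4) and Theorem 2.1(i) give
$$\lambda\mathbb E[Z]=\int_0^\infty\mathbb E[W_{A_y}]\,dy\ge\lambda\int_0^\infty M\beta\,dy=\lambda Z_*.$$

Under the padded policy, Little's law and the equality case of Theorem 2.1(i) give $\tilde M(y)+\sum_i\int\tilde v_{i,y}\,d\nu_i=\tilde M(y)\tilde\beta(y)$. Subtract $\tilde M(y)$ and integrate over $y$. □

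### 2.2 Accuracy of the Surrogate Cost

Let $P$ and $P_n$ be the true and empirical laws. The sets $\{i\}\times I$, with $I$ an interval, have shatter coefficient at most $9n^2$ on $2n$ points. By the relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1], with probability at least $1-\delta$, all these sets satisfy $|P-P_n|\le\sqrt{\kappa\max(P,P_n)}$. Hence they satisfy

$$\big|\sqrt{P_n}-\sqrt P\big|\le\sqrt\kappa.\tag{2.6}$$

For the rest of Section 2, assume (2.6) and $k:=m\kappa\le1$.

Neither (2.6) nor the policy depends on $\lambda$ or on the unit of time, so **we take $\lambda=1$**. Then $\sum_iG_i(a)\le1/a$ by Markov's inequality. We write
$$L=\log\frac e{\kappa\theta},\qquad\sigma=y^{-1/2},$$
and use $\lesssim$ to hide universal constants. One can think of $\sigma$ as the job size that corresponds to level $y$.

Let $Q_i(a)=\mathbb E[S^{-2};X=i,S>a]$, with empirical version $Q_i^n$, and let $\hat Q_i(a)=Q_i^n(a)+\kappa/a^2$. Note that $\sum_i\hat G_i\le2$ and $\hat H_i(a)\le\hat G_i(a)/a$. By (2.6),

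$$G_i\le2\hat G_i,\qquad\hat G_i\le2G_i+3\kappa,\qquad|G_i-\hat G_i|\le4\sqrt{\kappa\hat G_i}.\tag{2.7}$$

Since $Q_i(a)=\int_a^\infty2t^{-3}P(\{i\}\times(a,t])\,dt$, (2.6) also shows that $\hat Q_i(a)$ and $Q_i(a)+\kappa/a^2$ agree within a factor of $3$.

**Lemma 2.4.** *For a universal constant $C$, all labels $i$, and all $a>0$,*

$$|\tilde H_i(a)-H_i(a)|\le f_i(a):=C\min\Big\{L\sqrt{\kappa\hat Q_i(a)},\ \frac{G_i(a)}{\kappa a}\Big\}.$$

*Each $f_i$ is nonincreasing and right-continuous, and $f=\sum_if_i$ satisfies*

$$f(a)\lesssim\min\Big\{\frac{L\sqrt k}a,\ \frac1{\kappa a^2}\Big\}.\tag{2.8}$$

*Proof.* Drop the label. We first compare $\hat H$ with $H$. We have $H(a)=\int_a^\infty t^{-2}P(a,t]\,dt$ and $P(a,t]\le\min\{t^2Q(a),1\}$. Applying (2.6) and splitting the integral at $a/\sqrt\kappa$ gives
$$|\hat H(a)-H(a)|\le\frac\kappa a+\int_a^\infty\frac{2\sqrt{\kappa P(a,t]}+\kappa}{t^2}\,dt\lesssim L\sqrt{\kappa Q(a)}+\frac\kappa a\lesssim L\sqrt{\kappa\hat Q(a)}.$$

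Next we compare $\tilde H$ with $\hat H$. Let $\gamma_a(t)$ be the Lebesgue measure of $\{y:\hat b_y(a)>t\}$, which is nondecreasing in $a$. By (2.4) and Fubini's theorem,
$$\hat H(a)=\int_a^\infty\gamma_a\hat G,\qquad\tilde H(a)=\int_a^\infty\gamma_aG.$$
Since $\kappa\le\hat G\le2$, we can split $[a,\infty)$ into $O(L)$ intervals $[t_j,t_{j+1})$ on which $\hat G\ge\hat G(t_j)/2$. By (2.7) and $\gamma_a\le\gamma_{t_j}$,
$$|\tilde H(a)-\hat H(a)|\le4\sqrt\kappa\int_a^\infty\gamma_a\sqrt{\hat G}\lesssim\sqrt\kappa\sum_j\frac{\hat H(t_j)}{\sqrt{\hat G(t_j)}}\lesssim L\sqrt{\kappa\hat Q(a)}.$$
The last step uses $\hat H^2\le\hat G\hat Q$, which is the Cauchy–Schwarz inequality.

For the second term of the minimum, note that $H(a)\le G(a)/a$ and $\tilde H(a)\le G(a)\hat H(a)/\kappa\le2G(a)/(\kappa a)$. Finally, (2.8) follows from Cauchy–Schwarz over labels, using $\sum_i\hat Q_i(a)\le2/a^2$ and $\sum_iG_i(a)\le1/a$. □

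The next lemma shows that blocks at level $y$ hold work of order $\sigma$, whatever the distribution.

**Lemma 2.5.** *For all $y>0$,*
$$M\le2\min\{\sigma,\sigma^2\},\qquad\tilde M\lesssim\min\{L\sigma,\sigma^2\},\qquad\tilde R\lesssim L\sigma.$$

*Proof.* For $t\ge\sigma$, (2.4) gives $y\,v_y(t)\le H(t)\le G(t)/t$, so $v_y(t)\le\sigma G(t)$. It follows that $v_y(t)\le2\sigma G(t)$ for all $t$. Thus $M\le2\sigma$. Also $yM(y)\le\int M=1$, so $M\le\sigma^2$.

The same bounds on $v_y$ hold with hats. Inside a padded block and beyond age $\sigma$, we therefore have $\frac d{dt}\hat v_y=-\hat G\le-\hat v_y/\sigma$ almost everywhere. So $\hat v_y$ decays exponentially on scale $\sigma$ from a value of at most $2\sigma$. At distance $\sigma$ from the block's end, it is still at least $\kappa\sigma$. Hence every padded block has length $O(L\sigma)$, which gives $\tilde M,\tilde R\lesssim L\sigma$.

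Lastly, over the part of a padded block beyond age $\sigma$, the integral $y\int\hat G$ is at most the drop in $\hat H$. So the integral of $\hat G$ over all blocks of one label is at most $\sigma\hat G(0)+\hat H(\sigma)/y\le2\sigma\hat G(0)$. Since $\tilde v_y\le2\hat v_y\le4\sigma\hat G$, summing over labels gives $\tilde M\le16\sigma^2$. □

The main estimate bounds the error at the age where a job first leaves level $y$. This error is small when $\beta$ is large, which is when waits are long. Define
$$\tilde D(y)=\sum_if_i(\hat b_{i,y}(0)),\qquad D(y)=\Big(\int_0^y(\tilde R-R)\,dz\Big)^+.$$

**Lemma 2.6.** *For all $y>0$,*
$$\tilde D\lesssim\frac{L^{3/2}}\sigma\Big(\sqrt{\frac k{\sigma\tilde\beta}}+k\Big),\qquad D\lesssim\frac{L^{3/2}}\sigma\Big(\sqrt{\frac k{\sigma\beta}}+k\Big).$$

*Proof.* Fix a label. Let $(G^\circ,H^\circ,b^\circ)$ be either $(\hat G,\hat H,\hat b_y(0))$ or $(G,H,b_y(0))$. We call these the padded and true cases. If $b^\circ=\infty$, we are in the true case, and the label's contribution to $\int_0^y(\tilde R-R)$ is nonpositive by (2.4). So assume $b^\circ<\infty$, and put
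$$u=\kappa+\frac1\sigma\int_{b^\circ}^\infty G.$$
We claim that for all $t\ge b^\circ$,

$$H^\circ(b^\circ)-H^\circ(t)\le y\int_{b^\circ}^tG^\circ\le18\,yut.\tag{2.9}$$

The first inequality holds because $b^\circ$ is a minimizer. For $t\ge\sigma$, (2.7) gives $\int_{b^\circ}^tG^\circ\le3ut$. For $t<\sigma$, apply these two facts at $2\sigma$ to get $G^\circ(2\sigma)\le6u$ and
$$G^\circ(b^\circ)-G^\circ(2\sigma)\le2\sigma\big(H^\circ(b^\circ)-H^\circ(2\sigma)\big)\le12u.$$
Thus $G^\circ(b^\circ)\le18u$, which proves (2.9).

Now choose an age $b\ge b^\circ$ with $\kappa/b^2\lesssim yu$. In the true case, take $b=\max\{b^\circ,\sigma\sqrt{\kappa/u}\}$. In the padded case, take $b=b^\circ$, which works because $\kappa/(2b)\le\hat H(b)-\hat H(2b)\le36\,yub$.

We have $Q(b)=\int_b^\infty(H(b)-H(t))\,t^{-2}\,dt$, and likewise for $Q^n$ and $H^n$. Use the former identity in the true case and the latter in the padded case. Bound the difference by (2.9) for $t\le b/\kappa$, and by $1/b$ afterward. In both cases we get $\hat Q(b)\lesssim Lyu$, so
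$$f_i(b)\lesssim L^{3/2}\sqrt{\kappa u}/\sigma.$$
In the padded case, this is the label's contribution to $\tilde D$. In the true case, (2.4), (2.5), and (2.9) give
$$\int_0^y\big(\tilde v_z(0)-v_z(0)\big)\,dz\le f_i(b)+y\int_{b^\circ}^bG\lesssim L^{3/2}\sqrt{\kappa u}/\sigma.$$

Summed over labels, $\int_{b^\circ}^\infty G$ equals $\rho-\tilde R\le1/\tilde\beta$ in the padded case and $\rho-R\le1/\beta$ in the true case. Cauchy–Schwarz over labels finishes the proof. □

### 2.3 Performance Bound for Padded Empirical Gittins

**Theorem 2.7** (Distribution-free guarantee)**.** *There is a universal constant $C$ such that the following holds for every law of $(X,S)$ with $\mathbb E[S]<\infty$. Suppose $m\kappa\le1$. With probability at least $1-\delta$, at all loads $\rho\in(0,1)$ simultaneously,*

$$Z_{\rm pad}\le Z_{\rm opt}+C\big(\xi\sqrt{Z_{\rm opt}}+\xi^2\big),\qquad\text{where }\xi=\frac{\sqrt{m\kappa}}{1-\rho}\log^3\frac e{\kappa(1-\rho)}.$$

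Since $Z_{\rm opt}\ge1$, the policy is a $(1+\varepsilon)$-approximation for $\varepsilon\in(0,1)$ whenever
$$n\ge\frac{C'm}{(1-\rho)^2\varepsilon^2}\log^7\frac{2m}{(1-\rho)\varepsilon\delta},$$
where $C'$ is another universal constant.

*Proof of Theorem 2.7.* Put $\chi=\sqrt k/\theta$, so that $\xi=L^3\chi$. By Lemma 2.5, $\tilde Z<\infty$. Lemma 2.3 and the identity $\tilde\beta-\beta=\beta\tilde\beta(\tilde R-R)$ give

$$\tilde Z-Z_*=\underbrace{\int_0^\infty(\tilde M-M)(\tilde\beta-1)\,dy}_{I_1}+\underbrace{\int_0^\infty(\tilde R-R)M\beta\tilde\beta\,dy}_{I_2},\qquad Z_{\rm pad}-\tilde Z\le\underbrace{\sum_i\int f_i\,d\nu_i}_{I_3}.$$

The integrals $I_1$ and $I_2$ converge absolutely.

*A summation bound.* Let $F$ and $\phi$ be nonnegative functions of $y$. Suppose that
$$F\phi\le K,\qquad F\le\Lambda\min\{\sigma^{-1},\sigma^{-2}\},\qquad\phi\le\Lambda\min\{\sigma,\sigma^2\},$$
where $1\le\Lambda\le e^{O(L)}$. Then, with $\sup\emptyset=0$,

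$$\langle F,\phi\rangle:=\int_0^\infty\sup\{F(y):\phi(y)>t\}\,dt\lesssim LK+\kappa.\tag{2.10}$$

Indeed, the integrand is at most $K/t$ and at most $\Lambda^3\min\{t^{-1/2},t^{-2}\}$. Use the first bound on $[t_0,1/t_0]$ with $t_0=\kappa^2/\Lambda^6$, and the second elsewhere.

*Bounding $I_1$.* Apply (2.5) with $b=b_{i,y}(a)$ and subtract (2.4). Separately, apply (2.5) with $b=a+\sigma$ and use $\tilde H_i\le2\hat H_i$. These give

$$\sum_i\int_0^y\big(\tilde v_{i,z}(a)-v_{i,z}(a)\big)\,dz\le\min\{f(a),5/\sigma\}.\tag{2.11}$$

Integrating over $a$ using (2.8) yields
$$\int_0^y(\tilde M-M)\lesssim L\sqrt k\,\big(L+\log^+(1/\sigma)\big).$$
The set $\{y:\tilde\beta(y)-1>t\}$ is an interval starting at $0$. It is empty for $t\ge1/\theta$, and on it $\sigma\gtrsim t\theta/L$ by Lemma 2.5. Integrating over $t$ gives $I_1\lesssim L^2\chi$.

*Bounding $I_2$.* The function $\phi=M\beta\tilde\beta$ is nonincreasing, so $I_2\le\langle D,\phi\rangle$. We have $D\le y$, and $D\le5/\sigma$ by the second bound in (2.11) at $a=0$. Together with Lemma 2.5, these supply the growth conditions for (2.10).

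By monotonicity, $yM(y)\beta(y)\le Z_*$. So Lemma 2.6 and $\beta,\tilde\beta\le1/\theta$ give

$$D\phi\lesssim L^{3/2}\Big(\chi\sqrt{\frac M\sigma\cdot yM\beta}+\chi^2\frac M\sigma\Big)\lesssim L^{3/2}\big(\chi\sqrt{Z_*}+\chi^2\big).\tag{2.12}$$

Hence $I_2\lesssim L^{5/2}(\chi\sqrt{Z_*}+\chi^2)$. Combined with the bound on $I_1$, this also shows that $\tilde Z\lesssim Z_*+L^5\chi^2$.

*Bounding $I_3$.* Let $y_i(a)=1/\max_{[0,a]}\hat r_i$. At level $y=y_i(a)$, we have $\hat b_{i,y}(0)\le a$, and $\sigma\le a\sqrt{2/\kappa}$ by (2.3). Apply Theorem 2.1(ii) with $A'=\{\hat r<2/y\}$. With Lemma 2.5, this gives $\nu_i[0,a)\le\tilde\phi(y_i(a))+\psi(a)$, where
$$\tilde\phi(y)=\frac{\tilde M(y/2)\,\tilde\beta(y)}\theta,\qquad\psi(a)=\frac a\theta\min\Big\{1,\frac{C_1La}{\sqrt\kappa}\Big\}$$
for a universal constant $C_1$. Because $f_i$ is nonincreasing and right-continuous,

$$\begin{aligned}\int f_i\,d\nu_i&=\int_0^\infty\sup\{\nu_i[0,a):f_i(a)>s\}\,ds\\&\le\int f_i\,d\psi+\int_0^\infty\sup\{\tilde\phi(y_i(a)):f_i(a)>s\}\,ds\\&=\int f_i\,d\psi+\int_0^\infty\sup\{f_i(a):\tilde\phi(y_i(a))>t\}\,dt.\end{aligned}$$

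The last step computes the area of the same planar region in the other order.

At $y=y_i(a)$ we have $f_i(a)\le f_i(\hat b_{i,y}(0))$. The right side is nondecreasing in $y$ for every label, so the supremum commutes with the sum over labels. Thus
$$I_3\le\int f\,d\psi+\langle\tilde D,\tilde\phi\rangle.$$

By (2.8), $\int f\,d\psi\lesssim L^2\chi$. By (2.3), $\tilde D\le f(\sigma\sqrt{\kappa/2})$, so (2.8) and Lemma 2.5 supply the growth conditions for (2.10). Monotonicity and Lemma 2.5 give $y\tilde M(y/2)\tilde\beta(y)\lesssim\tilde Z$ and $\tilde M(y/2)\lesssim L\sigma$. As in (2.12),
$$\tilde D\tilde\phi\lesssim L^{3/2}\big(\chi\sqrt{L\tilde Z}+L\chi^2\big).$$
Using our bound on $\tilde Z$, we get $I_3\lesssim L^3\chi\sqrt{Z_*}+L^6\chi^2$.

Adding the three bounds gives $Z_{\rm pad}\le Z_*+C(\xi\sqrt{Z_*}+\xi^2)$. The theorem follows because $Z_*\le Z_{\rm opt}$. □

## 3. LOWER BOUNDS ON THE NUMBER OF SAMPLES

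A *learner* maps $n$ samples to a SOAP policy. It may randomize, and it may know $\rho$. This is the one-shot formulation of [7], in which the policy does not keep learning while it runs.

We need only the form of the SOAP mean response time formula [11]:

$$\mathbb E[T\mid X=i,S=x]=\frac{\lambda\mathbb E[U]}{(1-\lambda\mathbb E[S'])(1-\lambda\mathbb E[S''])}+\int_0^x\frac{da}{1-\lambda\mathbb E[S_a]}.\tag{3.1}$$

Here $U\ge0$ and $S',S'',S_a\in[0,S]$ are functions of a generic job. These functions are determined by the rank function and $(i,x)$, and do not depend on the distribution.

**Theorem 3.1.** *There is a universal constant $c>0$ with the following property. Let $0<\varepsilon\le c$ and $1-c\le\rho<1$, and suppose that either*

*(a) $\alpha=1$ and $n\le\dfrac{c\,m}{z(1-\rho)^2\varepsilon^2}$ for some $z\in\big[1,\frac1{1-\rho}\big]$; or*

*(b) $0\le\alpha<1$ and $n$ is arbitrary.*

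*Then for every learner, there is a distribution with $m$ labels and at most four sizes on which, with probability at least $c$, the learned policy's $\mathbb E[T/S^\alpha]$ exceeds $1+\varepsilon$ times the optimum. In case (a), the distribution has $Z_{\rm opt}=\Theta(z)$.*

Taking $z=1$ matches the sample size in Section 2.3. Taking general $z$ shows that the factor $\sqrt{Z_{\rm opt}}$ in Theorem 2.7 is also right, up to logarithms.

*Proof.* We use Assouad's method [12]. Each label has a rare group of long jobs whose priority is nearly tied with that of new jobs. Throughout, $\theta\le0.1$.

*The instances.* Let $w(s)=s^{-\alpha}$ and $h(s)=w(s)-\rho(s-1)$. On $[1,\infty)$, the slope of $h$ lies in $[-2,-0.9]$, and $h$ has a root $s_*\in(1.5,2.2)$. Put $s_1=s_*-0.1$ and $s_2=s_*+0.1$. Choose $q\in[0.3,0.7]$ with $qh(s_1)+(1-q)h(s_2)=0$.

Fix signs $\omega\in\{-1,1\}^m$ and a small $\Delta>0$. Labels are uniform. A job with label $i$ is

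- *tiny*, of size $\eta$, with probability $1-p$;
- of size $1$, with probability $p(1-\theta)$;
- *long*, with probability $p\theta$, in which case its size is $s_1$ with probability $q+\omega_i\Delta$ and $s_2$ otherwise.

Thus $\mathbb E[h(S)\mid i,\text{long}]=\omega_i\gamma$, where $\gamma=\Delta(h(s_1)-h(s_2))=\Theta(\Delta)$.

In case (a), set $p=z\theta$. In case (b), take $p$ small enough that $np\theta\varepsilon^2\le cm$. This inequality then holds in both cases. Choose $\lambda$ to give load $\rho$.

Below, $o(1)$ refers to $\eta\to0$ with the other parameters fixed, uniformly over non-idling policies. For small $\eta$, we have $\lambda p\in[0.7,1]$, and the total work $W$ has mean $\Theta(1/\theta)$. A busy period bound shows that every job has mean response time $O(\theta^{-2})$. In particular, tiny jobs hold $o(1)$ work.

*The cost of a policy.* Call $\lambda\mathbb E[w(S)T]$ the *cost*. It is the mean total weight of jobs present. A job served at rate $x$ counts as a fraction $1-x$ of a waiting job. Define
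$$d_i(a)=\mathbb E[w(S)-\rho(S-a)\mid X=i,\ S>a,\ \text{not tiny}].$$
Direct calculation gives
$$d_i(a)=\theta\omega_i\gamma+\rho a\ \text{ on }[0,1),\qquad d_i(a)=\omega_i\gamma+\rho(a-1)\ \text{ on }[1,s_1),$$
and $d_i(a)\ge0.2\ge\gamma$ on $[s_1,s_2)$.

Total work and the contribution of jobs in service are the same for all non-idling policies. So, up to $o(1)$, the cost is the sum of three terms: a policy-independent term, the waiting cost of tiny jobs, and the mean sum $\Sigma$ of $d_i(a)$ over waiting non-tiny jobs.

Let $N$ be the mean number of non-tiny jobs present, and let $N_i$ be the mean number of long jobs with label $i$. On average, at most $\theta N$ long jobs have age below $1$, and at most one job is in service. Therefore

$$\Sigma\ge\gamma\sum_i\omega_iN_i-\gamma(2\theta N+1).\tag{3.2}$$

*A reference policy.* Give preemptive priority to ages below $\eta$. Otherwise serve FCFS, except that a job with $\omega_i=-1$ that outlives age $1$ is *parked* there. Resume a parked job only when nothing else is available, and then interrupt it only for ages below $\eta$.

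Tiny jobs have waiting cost $o(1)$. Apart from $o(1)$ jobs, all waiting non-tiny jobs are at age $\eta$ or parked. These have remaining size at least $0.4$, so $N=O(1/\theta)$. The cost is thus at most $\lambda\eta^{1-\alpha}+O(1/\theta)$, which is $O(1/\theta)$ in both cases. In case (a), this uses $p\ge\theta$.

Let $\pi$ be the fraction of labels with $\omega_i=-1$. Apply the equality in Theorem 2.1(i), with $A$ the set of all states other than the parking states. We have $M_A\le\mathbb E[S^2]/2$ and $1-R_A\ge\theta(1+\pi/4)$, so
$$\mathbb E[W-W_A]\gtrsim\pi/\theta.$$
Only parked jobs and long jobs of age below $1$ contribute to $W-W_A$, and the latter number $O(1)$ on average. Hence, for a universal $c_0>0$, the mean number of parked jobs is at least $c_0\pi/\theta-O(1)$. So

$$\Sigma_{\rm ref}\le-c_0\gamma\pi/\theta+O(\gamma)+o(1).\tag{3.3}$$

*Success requires predicting the signs.* Suppose a SOAP policy is a $(1+\varepsilon)$-approximation. Then $N=O(1/\theta)$, and its cost exceeds the reference cost by at most $O(\varepsilon/\theta)$. For small $\eta$, (3.2) and (3.3) give

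$$-\theta\sum_i\omega_iN_i\ge c_0\pi-O(\theta+\varepsilon/\Delta).\tag{3.4}$$

Let $x_i$ be the value of $\theta mN_i$ when the same policy runs at load $\rho$ on the neutral instance $\omega=0$. It depends on the policy but not on $\omega$. By Little's law, $0\le x_i=O(1)$.

Passing from the neutral instance to $\omega$ changes the arrival rate of each label–size pair by a factor $1\pm O(\Delta)$. Each factor in the denominators of (3.1) has the form $\theta+\lambda\mathbb E[S-S']$, so (3.1) also changes by a factor $1\pm O(\Delta)$. Thus $\theta mN_i=x_i+O(\Delta)$, and (3.4) becomes

$$-\frac1m\sum_i\omega_ix_i\ge c_0\pi-O(\theta+\Delta+\varepsilon/\Delta).\tag{3.5}$$

*The samples cannot predict the signs.* Draw $\omega$ uniformly at random, and compute the $x_i$ from the learned policy. Flipping $\omega_i$ changes the law of the samples by Kullback–Leibler divergence $O(np\theta\Delta^2/m)$. By Pinsker's inequality,
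$$|\mathbb E[\omega_ix_i]|=O\big(\Delta\sqrt{np\theta/m}\big).$$
The left side of (3.5) is always $O(1)$ in absolute value, and $\mathbb E[\pi]=1/2$. Taking expectations gives
$$\frac{c_0}2\le O\Big(\theta+\Delta+\frac\varepsilon\Delta+\Delta\sqrt{\frac{np\theta}m}+\mathbb P[\text{failure}]\Big).$$
Set $\Delta=\varepsilon c^{-1/4}$. The first four terms on the right are then each at most $c^{1/4}$. For small enough $c$, this forces $\mathbb P[\text{failure}]\ge c$, and so the same holds for some fixed $\omega$.

Finally, in case (a), sizes are bounded, so every policy has cost $\Omega(\mathbb E[W])=\Omega(1/\theta)$. The reference policy has cost $O(1/\theta)$. Hence $Z_{\rm opt}=\Theta(1/(\lambda\theta))=\Theta(z)$. □

## 4. OPEN QUESTION: BEYOND RANK FUNCTIONS

Theorem 2.7 compares padded empirical Gittins with every nonclairvoyant policy, but Theorem 3.1 restricts the learner to SOAP policies. The restriction enters through (3.1), which shows that a fixed rank function behaves similarly on similar distributions.

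A policy that reacts to the whole queue need not behave this way. In heavy traffic, the ages of the jobs present carry information about the distribution, even if the policy keeps no record of completed jobs. We do not know whether such policies can improve on the factor $(1-\rho)^{-2}$ for mean slowdown, uniformly over all distributions.
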